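\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\let\epsilon\varepsilon
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\I{\mathbb I}
\def\D{\mathcal D}
\def\PP{\mathcal P}
\def\x{{\boldsymbol x}}
\def\dist{\operatorname{dist}}
\def\argmin{\operatorname*{argmin}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Consistent estimation of the number of recurring distributions in highly dependent time-series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The change-point problem is considered for a growing sequence that keeps switching among finitely many unknown stationary ergodic sources. Existing methods for counting changes in stationary ergodic data must be told the number $r$ of distributions. It is shown that when the sources recur, $r$ can be learned from the data. Given any bound $K(n)=o(n)$ on the order of the number of changes, a clustering algorithm almost surely finds $r$ from some $n$ on, estimates the distributions, and attributes all but $o(n)$ samples correctly. No mixing, independence or lower bound on the size of the changes is assumed. The sources may even have vanishing shares of the data, and for $K(n)\ge(\log n)^a$, $a>1$, a series test decides exactly how rare they may be. The estimate also has a finite-sample guarantee against overestimation, valid for all stationary sources.
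\end{abstract}

\section{Introduction}
Many long recordings are produced by a few sources that take turns: the speakers in a conversation, the authors of a text, the operating regimes of a machine. The observed sequence $X_1,X_2,\dots$ then consists of segments, each coming from one of $r$ sources. A time at which one source hands over to another is a {\em change-point}. One would like to find out how many sources there are, what their distributions are, and which of them is active when.

We study these questions when each source is an arbitrary stationary ergodic process. In this generality frequencies converge arbitrarily slowly, and no procedure can decide whether two samples have the same distribution \citep{Rdiscr}. For this reason the known consistent methods for clustering and segmenting such data take the number of clusters or of changes as an input. In particular, \citet{KR13} showed that a fixed number of change-points can be counted if $r$ and a linear lower bound on the segment lengths are provided.

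We show that $r$ need not be provided if the sources keep recurring. Our formulation differs from theirs in two ways. First, we observe one growing sequence, in which the number of changes is unbounded and the segments may be far shorter than linear. Second, each source is a single realization of its process: when a speaker returns, we hear more of the same realization. The classical model of a piecewise constant signal with finitely many levels, observed in stationary noise, is of this kind.

\textbf{Main Results.}
Suppose that there are $O(K(n))$ changes up to time $n$, where $K(n)=o(n)$ is any function fixed in advance, for example $n/\log\log n$. Suppose also that each source has produced at least a constant times $n\pi(n)$ of the first $n$ samples. The main case is $\pi\equiv1$. The function $K$ determines an explicit sequence of sample sizes $n_1<n_2<\dots$, and we give an algorithm that is strongly consistent for $r$ whenever
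\begin{equation}\label{eq:test}
\sum_{j=1}^\infty\pi(n_j)=\infty .
\end{equation}
It also recovers the distributions and all but a vanishing fraction of the labels. With a prescribed probability it never overestimates $r$, at any sample size, as long as the sources are stationary and there are at most $K(n)$ changes up to each time $n$.

Condition \eqref{eq:test} is also necessary, provided that $K(n)\ge(\log n)^a$ for some $a>1$. For instance, with $O(\sqrt n)$ changes, sources with share $1/\log\log n$ can be counted, and sources with share $(\log\log n)^{-1-\epsilon}$ cannot. We further show that neither the bound $K$ nor the use of a single realization per source can be dropped.

Two more results complete the picture. Given only a lower bound on the segment lengths, which may be sub-linear, the change-points can be counted up to a lower-order error without knowing $r$. And when the sources pause while they are not observed, the later data can calibrate the earlier data. This gives an estimator that remains valid for all stationary sources and resolves polynomially small differences between weakly dependent ones.

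\textbf{Related Work.}
Under independence or weak dependence, the number of changes is commonly chosen by a penalized criterion \citep{Yao,Lavielle}; \citet{BLM} treat a growing number of changes in regenerating Markov chains. The penalty has to dominate a known rate of convergence. \citet{HR} give finite-sample lower confidence bounds on the number of changes when the segments are exchangeable and mutually independent.

For stationary ergodic data, change-points can be located if their number is known \citep{RR,KR16}, listed if their separation is known \citep{KR12}, and counted if $r$ is known as well \citep{KR13}. Samples can be clustered if the number of clusters is known \citep{Rclust,KRMP,KR19}, while for an unknown number of clusters \citet{Rclust} requires known bounds on the mixing rates. See \citet{Rbook} for a survey. We know of no earlier consistent estimator of the number of distributions for arbitrary stationary ergodic sources.

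Some of our tools are borrowed. The telescoping of variances in Lemma~\ref{lem:budget} is an elementary relative of the square-function inequalities for ergodic averages \citep{JOR,JKRW} and of energy-increment arguments \citep{AGT}. Comparing a statistic with its own time shifts is the idea behind the tests of \citet{Andrews} and \citet{Harris}, and trimmed $k$-means is due to \citet{CGM}. Our lower bounds belong to the tradition of \citet{OW} and \citet{Rdiscr}, in which one process imitates another for a long time.

\textbf{Organization.}
Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the algorithms and theorems, with informal explanations. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Samples are real-valued. We write $1..n$ for $\{1,\dots,n\}$, $X_{1..n}$ for $X_1,\dots,X_n$, and $X_I$ for the part of a sequence indexed by an interval $I$. For $m,l\in\N$, let $B^{m,l}$ be the partition of $\R^m$ into half-open dyadic cubes of side $2^{-l}$. The distribution $\rho$ of a process $Y$ is determined by the numbers $\rho(B):=\P(Y_{1..m}\in B)$, $B\in B^{m,l}$, and we identify it with this family of numbers. Stationarity and ergodicity refer, as usual, to the shift.

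\begin{defn}[Quadratic distributional distance]
For a real family $c=(c(B))$ indexed by the cubes, define the Hilbert norm
\[
\|c\|^2:=\sum_{m,l=1}^\infty2^{-m-l}\sum_{B\in B^{m,l}}c(B)^2 .
\]
Let $\D$ be the set of non-negative families with $\sum_{B\in B^{m,l}}c(B)\le1$ for all $m,l$.
\end{defn}
The set $\D$ is convex and contains all process distributions. For $c,c'\in\D$ we have $\|c\|\le1$ and, the entries being non-negative, $\|c-c'\|^2\le2$. We write $\dist$ for the distance from a point to a set and $d_H$ for the Hausdorff distance, both in this norm. The {\em frequency vector} $\nu(x_{1..b})\in\D$ of a finite sequence is given by
\[
\nu(x_{1..b})(B):=\frac1b\sum_{t=1}^{b-m+1}\I\{x_{t..t+m-1}\in B\},\qquad B\in B^{m,l}.
\]

\noindent\textbf{Remark 1 (The usual distributional distance).}
The distance of \citet{Gray} is $d(c,\rho):=\sum_{m,l}w_mw_l\sum_{B\in B^{m,l}}|c(B)-\rho(B)|$, with summable positive weights $w_m$. For $c\in\D$ the inner sum is at most $2\sum_B(\rho(B)-c(B))^+$. By dominated convergence, elements of $\D$ that converge in norm to a process distribution also converge to it in $d$.

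\begin{defn}[Clustering cost]
The {\em $b$-blocks} of $\x=x_{1..n}$ are the overlapping subsequences $x_{t+1..t+b}$, $t=0..n-b$. Their $k$-means cost is
\begin{equation}\label{eq:cost}
W_b(\x,k):=\min_{C\subset\D,\ 1\le|C|\le k}\ \frac1n\sum_{t=0}^{n-b}\dist\big(\nu(x_{t+1..t+b}),C\big)^2 .
\end{equation}
\end{defn}
The minimum is attained by the centroids of one of the finitely many partitions of the blocks. Ties, here and below, are broken in a fixed order.

\section{Problem Formulation}\label{sec:problem}
There are $r\ge1$ {\em sources} $Y^i=(Y^i_1,Y^i_2,\dots)$, with distributions $\rho_i$, $i=1..r$. At time $t$ a {\em schedule} selects a source $z_t\in1..r$ and a position $\tau_t\in1..t$, and we observe
\[
X_t:=Y^{z_t}_{\tau_t}.
\]
Each source is read forwards, and without gaps while it is active:
\begin{equation}\label{eq:read}
\tau_t<\tau_{t'}\ \text{ if }t<t'\text{ and }z_t=z_{t'},\qquad
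\tau_{t+1}=\tau_t+1\ \text{ if }z_{t+1}=z_t .
\end{equation}
The joint distribution of the sources and the schedule is arbitrary. In particular, the schedule may depend on the entire realizations of the sources. A {\em segment} is a maximal interval on which $z$ is constant. Let
\[
\kappa(n):=|\{t<n:z_t\ne z_{t+1}\}|,\qquad N_i(n):=|\{t\le n:z_t=i\}|
\]
be the number of change-points and the number of samples from source $i$ up to time $n$.

There are two basic examples. {\em Parallel} sources, $\tau_t=t$, keep running while unobserved. This covers $X_t=\mu_{z_t}+\xi_t$, where $\mu_1,\dots,\mu_r$ are distinct levels and $\xi$ is any stationary ergodic noise. {\em Paused} sources, $\tau_t=N_{z_t}(t)$, resume where they stopped, like authors who each continue their own text.

Throughout, $K:\N\to[1,\infty)$ is non-decreasing with $K(n)=o(n)$, and $\pi:\N\to(0,1]$ is non-increasing.

\begin{defn}[Admissible sequences]
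The sequence $X$ is {\em $(K,\pi)$-admissible} if $\rho_1,\dots,\rho_r$ are stationary, ergodic and distinct, and with probability~1
\[
\kappa(n)=O(K(n))\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{N_i(n)}{n\pi(n)}>0,\quad i=1..r.
\]
\end{defn}
The constants implicit in this definition are unknown and may be random. The separation $\delta:=\min_{i\ne i'}\|\rho_i-\rho_{i'}\|$ is also unknown; we put $\delta:=1$ if $r=1$. The case $r=1$ is that of an arbitrary stationary ergodic sequence, so estimating $r$ includes deciding whether there are any changes at all.

An estimator $\hat r_n=\hat r_n(X_{1..n})$ is {\em strongly consistent} for a class of sequences if, for each of them, almost surely $\hat r_n=r$ from some $n$ on. It is {\em weakly consistent} if $\P(\hat r_n=r)\to1$ for each of them.

The sample sizes in \eqref{eq:test} are defined by
\begin{equation}\label{eq:nj}
n_0:=1,\qquad n_j:=\min\Big\{n\in\N:\ \frac{K(n)\,n_{j-1}}{n}\le\frac1{(j+1)^2}\Big\}.
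\end{equation}
Thus $n_j$ is the first time by which blocks of length $n_{j-1}$ rarely contain a change. Since $K\ge1$, for all $j\ge1$ we have
\begin{equation}\label{eq:growth}
n_j\ge(j+1)^2n_{j-1}\qquad\text{and}\qquad n_{j-1}\ge j^2 .
\end{equation}

\section{Main Results}\label{sec:main}
\begin{algorithm}[h]
\caption{Clustering across scales}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} $X_{1..n}$ with $n\ge n_1$, functions $K$ and $\pi$, level $\alpha\in(0,1)$
\STATE \textbf{1. Cluster the blocks at each available scale:}
\[
J\gets\max\{j:n_j\le n\},\qquad V_j(k)\gets W_{n_{j-1}}(X_{1..n_j},k),\quad j=1..J,
\]
and let $C_j(k)$ be an optimal set of centers.
\STATE \textbf{2. Estimate the number of sources:}
\[
S_J\gets\sum_{j=1}^J\pi(n_j),\qquad
\hat r_n\gets\min\Big\{k\ge1:\sum_{j=1}^JV_j(k)\le\frac{15k}\alpha+2+\sqrt{S_J}\Big\}
\]
\STATE \textbf{3. Select a representative set of centers:}
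\[
j^*\gets\argmin_{j'=1..J}\sum_{j=1}^J\pi(n_j)\,d_H\big(C_{j'}(\hat r_n),C_j(\hat r_n)\big),\qquad\hat C_n\gets C_{j^*}(\hat r_n)
\]
\STATE \textbf{4. Attribute the samples:} let $\ell_n\gets\lceil\sqrt{n/K(n)}\rceil$, and cut $1..n$ into intervals with lengths in $[\ell_n,2\ell_n)$. Assign all times in such an interval $I$ to the element of $\hat C_n$ nearest to $\nu(X_I)$.
\STATE \textbf{return:} $\hat r_n$, $\hat C_n$ and the assignment
\end{algorithmic}
\end{algorithm}

\begin{thm}[The number of sources can be estimated]\label{thm:main}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] Let $X$ be $(K,\pi)$-admissible and let $\sum_j\pi(n_j)=\infty$. With probability~1, $\hat r_n=r$ from some $n$ on, $d_H(\hat C_n,\{\rho_1,\dots,\rho_r\})\to0$, and all but $o(n)$ of the times $t\le n$ are assigned to the center nearest to $\rho_{z_t}$.
\item[(b)] Assume only that the sources are stationary and that $\kappa(n)\le K(n)$ for all $n$. Then $\P(\hat r_n\le r\text{ for all }n\ge n_1)\ge1-\alpha$.
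\end{enumerate}
\end{thm}

\begin{thm}[The conditions are necessary]\label{thm:lower}
There is no weakly consistent estimator of $r$ for any of the following classes.
\begin{enumerate}
\item[(a)] The $(K,\pi)$-admissible sequences, if $\sum_j\pi(n_j)<\infty$ and $K(n)\ge(\log n)^a$ for some $a>1$ and all large $n$. If moreover $\sum_j\sqrt{\pi(n_j)}<\infty$, the class may be restricted to non-random schedules.
\item[(b)] The sequences with non-random schedules that are $(K,1)$-admissible for some unspecified $K(n)=o(n)$.
\item[(c)] The sequences with non-random schedules that satisfy the conditions of $(\sqrt n,1)$-admissibility, except that every segment is a fresh independent sample from the distribution of its source.
\end{enumerate}
\end{thm}

Hence, for $K(n)\ge(\log n)^a$ with $a>1$, {\em the number of sources can be estimated consistently if and only if \eqref{eq:test} holds}. If $K(n)=n^{1-\gamma}$ with $0<\gamma<1$, then $\log\log n_j$ is of order $j$, so shares $(\log\log n)^{-\beta}$ suffice exactly when $\beta\le1$. If $K(n)$ is of order $(\log n)^a$, then $\log n_j$ is of order $j\log j$, so shares $(\log n)^{-\beta}$ suffice exactly when $\beta\le1$.

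The intuition is as follows. A single stationary process can imitate several alternating sources at any given time scale, which is why the clustering cost $V_j(r)$ has no useful rate of convergence. But imitation uses up variance. A stationary source has at most one unit of variance, and the amounts it spends on disjoint ranges of scales add up. Therefore the costs $V_j(r)$ are {\em summable}, with a universal bound on the expected sum. Real switching with $o(n)$ changes is different: it slows down as time passes, and so the same difference between sources shows up again in every range of scales. With fewer than $r$ centers, stage $j$ costs at least a multiple of $\pi(n_j)$, up to a summable error. Thus
\[
r=\min\Big\{k:\sum_jV_j(k)<\infty\Big\}\quad\text{almost surely}.
\]
Convergence of a series cannot in general be decided from its terms. Here it can, because the divergent series grow at a known minimal speed.

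\medskip
\noindent\textbf{Remark 2 (Relation to the two-sample problem).}
Theorem~\ref{thm:main} does not contradict \citet{Rdiscr}. Interleaving two independent samples of the same distribution does not produce an admissible sequence. The proof bounds $\hat r_n$ from above by the number of realizations and from below by the number of distributions, and admissibility says that these numbers agree.

\medskip
\noindent\textbf{Remark 3 (Computation).}
Exact $k$-means is not needed. The proofs apply to any centers in $\D$ whose cost is within a constant factor of the minimum, once the threshold in Step~2 is multiplied by that factor. Local search provides such centers \citep{Kanungo}.

\medskip
\noindent\textbf{Counting the change-points.}
Suppose that we are given a non-decreasing unbounded function $s$, with $0<s(t)\le t$ and $s(2t)\le2s(t)$, such that
\begin{equation}\label{eq:sep}
\text{every segment that begins at time $t$ has length at least $s(t)$.}
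\end{equation}
The choice $s(t)=\lambda t$ corresponds to the separation parameter of \citet{KR13}. Put $\Lambda(n):=\sum_{t\le n}1/s(t)$. Every completed segment contributes at least $1/2$ to this sum, so $\kappa(n)\le2\Lambda(n)$ and one may take $K=1+\Lambda$.

Divide time into {\em cells} $t_q..t_{q+1}-1$, where $t_1:=1$ and $t_{q+1}:=t_q+\lceil s(t_q)/10\rceil$. Label each cell $I\subset1..n$ by the element of $\hat C_n$ nearest to $\nu(X_I)$. List, in order, the labels of the cells whose label agrees with that of the next cell. Let $\hat\kappa_n$ be the number of times that consecutive entries of this list differ.

\begin{thm}[Counting without knowing $r$]\label{thm:count}
Under \eqref{eq:sep} and the assumptions of Theorem~\ref{thm:main}(a), almost surely $\hat\kappa_n-\kappa(n)=o(\Lambda(n))$. If $s(t)=\lambda t$, then almost surely $\hat\kappa_n-\kappa(n)=O(1)$.
\end{thm}
In particular $\hat\kappa_n/\kappa(n)\to1$ if the segment lengths are of order $s(t)$, however slowly $s$ grows.

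\medskip
\noindent\textbf{A faster estimator for paused sources.}
Algorithm~\ref{alg:main} collects evidence slowly: for $K(n)=\sqrt n$ it has about $\log\log n$ stages. For paused sources one stage is enough, because the long later segments reveal how heterogeneous a single source tends to look over a short window.

Fix integers $1\le b\le T\le n$ such that $\eta:=K(n)T/n\le1$. For a sequence $\x$ of length $T$ put $h(\x):=W_b(\x,1)\in[0,1]$. Let $\hat u$ be the smallest $u$ in the grid $\{2^{-k}:k=0..\lceil\log_2T\rceil\}$ such that at most $2\eta n$ of the $T$-blocks of $X_{1..n}$ have $h>u$. Let $W^-(k)$ be the cost \eqref{eq:cost} of the $b$-blocks of $X_{1..T}$, minimized also over the omission of at most $K(T)b$ terms of the sum. Define
\[
\tilde r_n:=\min\{k\ge1:W^-(k)\le k\hat u\}.
\]

\begin{thm}[Finite-sample bounds]\label{thm:fast}
Let the sources be stationary and paused. For $p\in(0,1]$, let $G$ be the event that $\kappa(t)\le K(t)$ and $\min_iN_i(t)\ge pt$ for both $t=T$ and $t=n$. Then
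\begin{equation}\label{eq:over}
\P(G,\ \tilde r_n>r)\le\frac{6r\eta\,(2+\log_2T)}{p}.
\end{equation}
Suppose also that $\delta>0$, that $6K(T)b\le pT$, and that $v\ge1/T$ satisfies $\E\|\nu(Y^i_{1..b})-\rho_i\|^2\le v$ for all $i$. Then
\begin{equation}\label{eq:under}
\P(G,\ \tilde r_n<r)\le\frac{96\,r^2v}{p\,\delta^2\eta}.
\end{equation}
\end{thm}

For example, let $K(n)=n^{1-\gamma}$, $T=\lceil n^\gamma/\log^3n\rceil$ and $b=\lceil T^\gamma/\log n\rceil$, and fix $r$ and $p$. If $v=O(b^{-\beta})$ for some $\beta\in(0,1]$, as holds with $\beta=1$ for i.i.d.\ sources, then the bound \eqref{eq:under} is $\delta^{-2}n^{-\beta\gamma^2+o(1)}$. The estimator does not need to know $\beta$. The bound \eqref{eq:over} is $O(\log^{-2}n)$, which is summable over the powers of two. By the Borel--Cantelli lemma and Theorem~\ref{thm:main}, the estimator $\max\{\hat r_n,\tilde r_{2^{\lfloor\log_2n\rfloor}}\}$ is therefore still strongly consistent for all $(K,1)$-admissible paused sources with $\kappa\le K$. So polynomial resolution under weak dependence is compatible with consistency under ergodicity alone.

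\section{Proofs}\label{sec:proofs}
Call an interval of times {\em pure} if it lies within one segment, and {\em mixed} otherwise. We use two simple facts repeatedly. At most $\kappa(n)b$ of the $b$-blocks of $X_{1..n}$ are mixed. By \eqref{eq:read} and $\tau_t\le t$, the pure intervals in $1..n$ that belong to source $i$ are read from intervals of $Y^i_{1..n}$; distinct intervals are read from distinct ones, and disjoint intervals from disjoint ones.

\subsection{Three lemmas}
For an infinite sequence $Y$, define $f_t\in\D$ by $f_t(B):=\I\{Y_{t..t+m-1}\in B\}$, $B\in B^{m,l}$, and put $A_{t,b}:=\frac1b(f_{t+1}+\dots+f_{t+b})$. The entries of $A_{t,b}-\nu(Y_{t+1..t+b})$ are non-negative, and their sum over $B^{m,l}$ is at most $(m-1)/b$. Since $\sum_m2^{-m}(m-1)^2=3$,
\begin{equation}\label{eq:edge}
\|A_{t,b}-\nu(Y_{t+1..t+b})\|\le2/b .
\end{equation}
Moreover, $\frac1n\sum_{t=0}^{n-1}A_{t,b}=\frac1b\sum_{t=0}^{b-1}A_{t,n}$ and $\|A_{t,n}-A_{0,n}\|\le2t/n$. Hence for all $b,n\in\N$,
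\begin{equation}\label{eq:double}
\Big\|\frac1n\sum_{t=0}^{n-1}A_{t,b}-A_{0,n}\Big\|\le\frac{b-1}n .
\end{equation}
With $b=n_{j-1}$ and $n=n_j$, define the mean and the variance of $Y$ at stage $j$ by
\[
M_j(Y):=\frac1n\sum_{t=0}^{n-1}\nu(Y_{t+1..t+b}),\qquad
U_j(Y):=\frac1n\sum_{t=0}^{n-1}\|\nu(Y_{t+1..t+b})-M_j(Y)\|^2 .
\]
From \eqref{eq:edge}, \eqref{eq:double} and \eqref{eq:growth} we get
\begin{equation}\label{eq:mean}
\|M_j(Y)-\nu(Y_{1..n_j})\|\le\frac2b+\frac{b-1}n+\frac2n\le\frac4{j^2}.
\end{equation}

\begin{lem}\label{lem:budget}
Every stationary process $Y$ satisfies $\E\sum_{j\ge1}U_j(Y)\le15$.
\end{lem}
\begin{proof}
Let $\sigma(n):=\E\|\nu(Y_{1..n})\|^2\in[0,1]$. Expanding the square and using stationarity gives $\E U_j(Y)=\sigma(n_{j-1})-\E\|M_j(Y)\|^2$. Both vectors in \eqref{eq:mean} have norm at most $1$, so their squared norms differ by at most $8/j^2$. Thus
\[
\E U_j(Y)\le\sigma(n_{j-1})-\sigma(n_j)+8/j^2 .
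\]
The sum over $j$ is at most $1+8\sum_jj^{-2}<15$.
\end{proof}

\begin{lem}\label{lem:erg}
Let $Y$ be stationary ergodic with distribution $\rho$, and let $\ell_n\to\infty$. With probability~1,
\[
\max_{\mathcal I}\ \frac1n\sum_{I\in\mathcal I}|I|\,\|\nu(Y_I)-\rho\|\to0,
\]
where $\mathcal I$ ranges over the families of disjoint intervals in $1..n$ of length at least $\ell_n$. In particular $\nu(Y_{1..n})\to\rho$ and $M_j(Y)\to\rho$ almost surely.
\end{lem}
\begin{proof}
Fix $b$ and put $g_t:=\|A_{t-1,b}-\rho\|$. Applying \eqref{eq:edge} and \eqref{eq:double} to the sequence shifted to the start of an interval $I$, we obtain
\[
|I|\,\|\nu(Y_I)-\rho\|\le\sum_{t\in I}g_t+b+1 .
\]
So the maximum is at most $\frac1n\sum_{t\le n}g_t+(b+1)/\ell_n$. By Birkhoff's theorem this tends almost surely to $\E\|A_{0,b}-\rho\|$. For each cube $B$, the variance of $A_{0,b}(B)$ is at most $\rho(B)$, and it tends to $0$ as $b\to\infty$ by ergodicity. Dominated convergence gives $\E\|A_{0,b}-\rho\|^2\to0$, which proves the first claim. For the others take $\ell_n=n$ and use \eqref{eq:mean}.
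\end{proof}

The next lemma is deterministic, which is why the schedule may depend on the sources. Put
\begin{equation}\label{eq:Delta}
\Delta_j:=\sum_{i=1}^rU_j(Y^i)+\frac{\kappa(n_j)}{K(n_j)}\cdot\frac2{(j+1)^2}.
\end{equation}

\begin{lem}\label{lem:cost}
For every $j\ge1$ we have $V_j(r)\le\Delta_j$. Moreover, for all $k\ge1$ and $i\in1..r$,
\[
\frac{N_i(n_j)}{n_j}\,\dist\big(M_j(Y^i),C_j(k)\big)^2\le2V_j(k)+2\Delta_j+\frac2{(j+1)^2}.
\]
\end{lem}
\begin{proof}
Write $b=n_{j-1}$, $n=n_j$, $M^i=M_j(Y^i)$ and $\nu_t=\nu(X_{t+1..t+b})$. We claim that
\begin{equation}\label{eq:fit}
\frac1n\sum_{t=0}^{n-b}\|\nu_t-M^{z_{t+1}}\|^2\le\Delta_j .
\end{equation}
The pure blocks of source $i$ are distinct blocks of $Y^i_{1..n}$, so together they contribute at most $U_j(Y^i)$. The mixed blocks contribute at most $2\kappa(n)b/n$, which by \eqref{eq:nj} is at most the last term of \eqref{eq:Delta}. This proves \eqref{eq:fit}. Using $M^1,\dots,M^r$ as centers gives $V_j(r)\le\Delta_j$.

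At least $N_i(n)-b$ indices $t\in0..n-b$ have $z_{t+1}=i$, and for each of them
\[
\dist(M^i,C_j(k))^2\le2\|\nu_t-M^i\|^2+2\dist(\nu_t,C_j(k))^2 .
\]
Summing over these indices and using \eqref{eq:fit}, we find
\[
\frac{N_i(n)-b}n\,\dist(M^i,C_j(k))^2\le2\Delta_j+2V_j(k).
\]
The statement follows, since the squared distance is at most $2$ and $b/n\le(j+1)^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with (b). If $\kappa\le K$, then Lemma~\ref{lem:cost} gives
\[
\sum_jV_j(r)\le\sum_{i=1}^r\sum_jU_j(Y^i)+2 .
\]
By Lemma~\ref{lem:budget} and Markov's inequality, the right-hand side is at most $15r/\alpha+2$ with probability at least $1-\alpha$. On this event $k=r$ satisfies the inequality in Step~2 for every $J$, so that $\hat r_n\le r$ for all $n$.

For (a), write $\pi_j:=\pi(n_j)$ and $\Theta:=\{\rho_1,\dots,\rho_r\}$. By admissibility and Lemmas~\ref{lem:budget} and~\ref{lem:erg}, the following hold almost surely: $\sum_j\Delta_j<\infty$; $M_j(Y^i)\to\rho_i$ for all $i$; and there is $c_0>0$ such that $N_i(n_j)/n_j\ge c_0\pi_j$ for all $i$ and all large $j$. Fix such a realization. By Lemma~\ref{lem:cost} there is a summable sequence $\epsilon_j$ such that, for all large $j$ and all $k$,
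\begin{equation}\label{eq:key}
c_0\pi_j\max_i\dist\big(M_j(Y^i),C_j(k)\big)^2\le2V_j(k)+\epsilon_j .
\end{equation}

\textbf{1. The number of sources.}
Since $\sum_jV_j(r)<\infty$ and $S_J\to\infty$, we have $\hat r_n\le r$ from some $n$ on. Now let $k<r$. The open balls of radius $\delta/2$ around the $\rho_i$ are disjoint, so one of them misses $C_j(k)$. For large $j$ the left-hand side of \eqref{eq:key} is therefore at least $c_0\pi_j\delta^2/16$, and
\[
\sum_{j\le J}V_j(k)\ge\frac{c_0\delta^2}{32}\,S_J-O(1).
\]
This eventually exceeds the threshold in Step~2. Hence $\hat r_n=r$ from some $n$ on.

\textbf{2. The distributions.}
Write $C_j:=C_j(r)$ and fix $\epsilon\in(0,\delta/2)$. If every $\rho_i$ is within $\epsilon$ of $C_j$, then the corresponding centers are distinct and exhaust $C_j$, so $d_H(C_j,\Theta)\le\epsilon$. Consequently, if $j$ is large and $d_H(C_j,\Theta)>\epsilon$, then $\dist(M_j(Y^i),C_j)>\epsilon/2$ for some $i$. For $k=r$ the right-hand side of \eqref{eq:key} is summable, and so
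\[
\sum_j\pi_j\,\I\{d_H(C_j,\Theta)>\epsilon\}<\infty .
\]
As $d_H$ is bounded, $S_J\to\infty$ and $\epsilon$ is arbitrary,
\[
a_J:=\frac1{S_J}\sum_{j\le J}\pi_j\,d_H(C_j,\Theta)\to0 .
\]
Let $F(j'):=S_J^{-1}\sum_{j\le J}\pi_jd_H(C_{j'},C_j)$. The triangle inequality gives $|F(j')-d_H(C_{j'},\Theta)|\le a_J$. Some $j'\le J$ has $d_H(C_{j'},\Theta)\le a_J$. Once $\hat r_n=r$, we thus have $F(j^*)\le2a_J$ and $d_H(\hat C_n,\Theta)\le3a_J\to0$.

\textbf{3. The labels.}
For large $n$ we can write $\hat C_n=\{c_1,\dots,c_r\}$ with $\|c_i-\rho_i\|<\delta/4$. Call a pure interval $I$ of source $i$ {\em bad} if $\|\nu(X_I)-\rho_i\|>\delta/4$. If it is not bad, its nearest center is $c_i$. Since $\ell_n\to\infty$, Lemma~\ref{lem:erg} applied to each source shows that, almost surely, the bad intervals of Step~4 have total length $o(n)$. The mixed intervals have total length at most $2\ell_n\kappa(n)=O(\sqrt{nK(n)})=o(n)$. \qed

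\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Part (a).}
We hide a second source inside the bursts of a stationary process. The sources are parallel.

\textbf{1. The periods.}
Let $Q_j$ and $g_j$ be the smallest powers of two with $Q_j\ge n_{j-1}$ and $g_j\ge(j+1)^{a-1}$, and put $i_0:=\lceil4/(a-1)\rceil$. Define
\[
\PP:=\{Q_jg_j^{\,i}:\ j\ge1,\ i=0..i_0,\ Q_jg_j^{\,i}<Q_{j+1}\}.
\]
This is a set of powers of two, and by \eqref{eq:growth} it contains every $Q_j$. Let $P^+$ denote the successor of $P$ in $\PP$. We claim that
\begin{equation}\label{eq:periods}
\sum_{P\in\PP,\ P\le n}\frac{\min\{n,P^+\}}P=O(K(n)).
\end{equation}
Only indices $j=O(\log n)$ occur in the sum. If $P=Q_jg_j^{\,i}$ with $i<i_0$, then $P^+/P\le g_j\le2(j+1)^{a-1}$. These terms add up to $O((\log n)^a)=O(K(n))$. If $i=i_0$, then $P\ge(j+1)^4n_{j-1}$ and $n':=\min\{n,P^+\}\le Q_{j+1}<2n_j$. The minimality of $n_j$ in \eqref{eq:nj} gives
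\[
n'/3\le\lfloor n'/2\rfloor<(j+1)^2n_{j-1}K(\lfloor n'/2\rfloor).
\]
So this term is at most $3K(n)/(j+1)^2$, and summing over $j$ proves \eqref{eq:periods}.

Put $L_P:=\lceil P\pi(P)\rceil$. Since $\pi$ is non-increasing,
\begin{equation}\label{eq:dens}
\sum_{P\in\PP}\frac{L_P}P\le(i_0+1)\sum_{j\ge1}\pi(n_{j-1})+\sum_{P\in\PP}\frac1P<\infty .
\end{equation}
Remove finitely many of the smallest elements of $\PP$, so that $\sum_PL_P/P\le1/2$.

\textbf{2. The schedule.}
Let $(u_P)_{P\in\PP}$ be random residues modulo $P$ whose joint distribution is invariant under adding $1$ to all of them. Each $u_P$ is then uniform. Let $e_P\in P^+..2P^+$ be arbitrary, possibly random. Define
\[
R_P:=\{t\in\Z:(t+u_P)\bmod P<L_P\},\qquad R:=\bigcup_PR_P,
\]
\[
Z:=\bigcup_P\big(R_P\cap1..e_P\big).
\]
Put $z_t:=2$ for $t\in Z$ and $z_t:=1$ otherwise. We check that this schedule almost surely meets the conditions of admissibility.

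If $P\le n<P^+$, then $N_2(n)\ge\lfloor n/P\rfloor L_P\ge n\pi(n)/2$. By Birkhoff's theorem, the density of $R$ is the conditional probability of $\{1\in R\}$ given the invariant $\sigma$-algebra, and likewise for each $R_P$. The density of $R$ is therefore at most $\sum_PL_P/P\le1/2$. As $Z\subset R$, we get $\liminf N_1(n)/n\ge1/2$.

The probability that $R_P$ meets $[1,\sqrt P]$ is at most $L_P/P+P^{-1/2}$, which is summable. So almost surely, with finitely many exceptions, $R_P$ meets $1..n$ only if $P\le n^2$. Thus $O(\log n)$ periods contribute to $Z\cap1..n$. Each contributes at most $2\min\{n,P^+\}/P+2$ intervals, and this is at most $4$ when $P>n$. By \eqref{eq:periods}, $\kappa(n)=O(K(n))$.

\textbf{3. One sequence with two values of $r$.}
Let $u$ be a uniformly distributed $2$-adic integer, and take $u_P:=u\bmod P$ and $e_P:=P^+$. Put $Y^1_t:=\I\{t\in R\}$ and $Y^2_t:=1$. The process $Y^1$ is a factor of the dyadic odometer $u\mapsto u+1$, so it is stationary ergodic. Its distribution differs from that of $Y^2$, because $\P(Y^1_1=1)\le1/2$. The schedule of Step~2 gives an admissible sequence $X$ with $r=2$. But $Z\subset R$ implies $X=Y^1$, which is admissible with $r=1$. No estimator is consistent for both.

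\textbf{4. Non-random schedules.}
Suppose that $\sum_j\sqrt{\pi(n_j)}<\infty$, and put $\theta_P:=\sqrt{P/L_P}$. As in \eqref{eq:dens}, $\sum_P1/\theta_P<\infty$. A {\em $P$-episode at $x\in\Z$} is the set
\[
x+\{t\in0..2P^+-1:\ t\bmod P<L_P\}.
\]
Independently for all $P$ and $x$, place at $x$ a Poisson number of $P$-episodes with mean $\theta_P/P^+$. Let $Y^1_t$ indicate that $t$ is covered by some episode, and let $Y^2_t:=1$. The process $Y^1$ is a factor of an i.i.d.\ process, so it is stationary ergodic. The number of episodes covering a given time is Poisson with mean $2\sum_P1/\theta_P<\infty$, so $\P(Y^1_1=0)>0$.

Now add one more $P$-episode for each $P$, at an independent uniform point $x_P$ of $(1-P^+)..0$. The positive times covered by the added episodes form a set $Z$ as in Step~2, with independent uniform residues $u_P=-x_P\bmod P$ and with $e_P=x_P+2P^+-1$. This schedule is independent of the sources, and the observed sequence $X$ is the indicator of the union of all episodes, old and added.

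For each $P$, adding the episode multiplies the law of the configuration of $P$-episodes by the density $\zeta_P/\theta_P$, where $\zeta_P$ is the number of $P$-episodes placed in $(1-P^+)..0$. Under the original law these densities are independent, with mean $1$ and second moment $1+1/\theta_P$. Their partial products therefore form a martingale bounded in $L^2$. It follows that the law of $X$ is absolutely continuous with respect to that of $Y^1$.

A weakly consistent estimator has $\P(\hat r_n\ne1)\to0$ on $Y^1$, and hence also on $X$. On the other hand, conditioning on $Z$ and using consistency for non-random schedules gives $\P(\hat r_n=2)\to1$ on $X$, by dominated convergence. This is a contradiction.

\medskip
\noindent\textbf{Part (b).}
Take two independent i.i.d.\ Bernoulli sources with parameters $1/3$ and $2/3$, and let $\P_z$ be the law of $X$ under the schedule $z$. Let $\mu_L$ be the law obtained by alternating segments of length $L$, with a uniformly random phase. It is a factor of the product of a cyclic rotation and an i.i.d.\ process, so it is stationary ergodic. A weakly consistent estimator must thus satisfy $\mu_L(\hat r_n=1)\to1$.

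If all segments of $z$ from some point on have length $L$, then $\P_z$ is absolutely continuous with respect to $\mu_L$. Indeed, the matching phase has probability $1/(2L)$, and changing finitely many Bernoulli parameters within $(0,1)$ gives an equivalent law. Hence $\P_z(\hat r_n=1)\to1$ for every such $z$.

Build a schedule inductively, starting from $t_0:=0$. After time $t_{L-1}$, use pairs of segments of length $L$ until a time $t_L\ge L^2$, $t_L>t_{L-1}$, at which $\P_z(\hat r_{t_L}=1)>1/2$. This probability does not depend on the schedule after $t_L$. The resulting schedule has $\kappa(n)=o(n)$ and $N_i(n)/n\to1/2$, but $\P_z(\hat r_n=2)$ does not tend to $1$.

\medskip
\noindent\textbf{Part (c).}
Let $\mathcal M$ be the compact metrizable space of stationary binary process distributions, with the weak topology. We use the theorem that the ergodic distributions form a dense $G_\delta$ subset of $\mathcal M$ \citep{Partha}.

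Let the $k$-th segment have length $k$, so that $\kappa(n)=O(\sqrt n)$. Fill the even segments with the constant $2$, and the odd ones with independent samples from $\mu\in\mathcal M$. Let $\varphi_n(\mu)$ be the probability that $\hat r_n=2$. It is a polynomial in finitely many cylinder probabilities, so it is continuous in $\mu$.

Suppose that $\hat r_n$ is weakly consistent. For ergodic $\mu$ we have $r=2$, and $\varphi_n(\mu)\to1$. If $\mu=(\rho+\rho')/2$ with $\rho\ne\rho'$ ergodic, then each odd segment in effect chooses $\rho$ or $\rho'$ by a fair coin. For almost every sequence of coins this is an instance with $r=3$ and limiting shares $1/4,1/4,1/2$. So $\varphi_n(\mu)\to0$ for such mixtures.

The closed sets $\{\mu:\varphi_n(\mu)\ge1/2\text{ for all }n\ge N\}$, $N\in\N$, cover a dense $G_\delta$ set. By Baire's theorem one of them has non-empty interior. But the mixtures above are dense, because the ergodic distributions are dense and $\mathcal M$ has no isolated points. This is a contradiction. \qed

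\subsection{Proof of Theorem~\ref{thm:count}}
Choose $t_*$ with $s(t_*)\ge20$, and consider a segment that begins at $t\ge t_*$. Every cell that begins no later than $2t$ has length at most $s(t)/5+1\le s(t)/4$. Since $s(t)\le t$, the segment contains two consecutive cells. In particular, no two mixed cells after $t_*$ are adjacent.

Take $n$ so large that $\hat C_n=\{c_1,\dots,c_r\}$ with $\|c_i-\rho_i\|<\delta/4$. Suppose first that every pure cell of source $i$ is labelled $c_i$. After $t_*$, each pair of adjacent cells with equal labels contains a pure cell, and carries the label of that cell's segment. Apart from a bounded initial part, the list thus runs through the labels of the segments in order. It represents every segment that begins after $t_*$ and ends by time $n$. So in this case $\hat\kappa_n=\kappa(n)+O(1)$.

Changing the label of one cell inserts or deletes at most two entries of the list, and so changes $\hat\kappa_n$ by at most $4$. A pure cell can be mislabelled only if it is bad, in the sense of the proof of Theorem~\ref{thm:main}. Hence
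\[
|\hat\kappa_n-\kappa(n)|\le4\,|\{\text{bad cells in }1..n\}|+O(1).
\]
The cells that begin in $(2^{k-1},2^k]$ lie in $1..2^{k+1}$ and have length at least $s(2^k)/20$. By Lemma~\ref{lem:erg}, the bad ones among them almost surely have total length $o(2^k)$, so their number is $o(2^k/s(2^k))$. For $s(t)=\lambda t$ this number is eventually zero. In general, $2^k/s(2^k)\le4\big(\Lambda(2^{k-1})-\Lambda(2^{k-2})\big)$ for $k\ge2$, and $\Lambda(n)\ge\log n\to\infty$. Summing over the $k$ with $2^{k-1}<n$ shows that there are $o(\Lambda(n))$ bad cells in $1..n$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}
We need a quantitative form of Poincar\'e recurrence.

\begin{lem}\label{lem:rec}
Let $(\xi_t)_{t\ge0}$ be stationary with values in $\{0,1\}$. For all $N\in\N$ and $x\ge0$,
\[
\P(\xi_0=1,\ \xi_0+\dots+\xi_{N-1}\le x)\le x/N .
\]
\end{lem}
\begin{proof}
Call $t$ isolated if $\xi_t=1$ and $\xi_t+\dots+\xi_{t+N-1}\le x$. If $t$ is the first isolated index in $0..N-1$, then all isolated indices in $0..N-1$ lie in $t..t+N-1$, so there are at most $x$ of them. Take expectations and use stationarity.
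\end{proof}

\textbf{1. Overestimation.}
We may assume that $T\le pn/2$, since otherwise the bound \eqref{eq:over} exceeds $1$. On $G$, all mixed $b$-blocks of $X_{1..T}$ may be omitted from the cost. Using for source $i$ the optimal single center of $Y^i_{1..T}$, we get $W^-(r)\le\sum_ih(Y^i_{1..T})$. So $\tilde r_n>r$ implies that $h(Y^i_{1..T})>\hat u$ for some $i$.

The sources are paused, so all of $Y^i_{1..N_i(n)}$ appears in $X_{1..n}$, cut in at most $K(n)$ places. Let $N:=\lceil pn\rceil-T+1\ge pn/2$. All but at most $K(n)T=\eta n$ of the first $N$ of the $T$-blocks of $Y^i$ are also $T$-blocks of $X_{1..n}$. By the definition of $\hat u$, at most $3\eta n$ of these $N$ blocks have $h>\hat u$.

Thus, for some source $i$ and some grid value $u$, the stationary sequence $\xi_t:=\I\{h(Y^i_{t+1..t+T})>u\}$ satisfies $\xi_0=1$ and $\xi_0+\dots+\xi_{N-1}\le3\eta n$. By Lemma~\ref{lem:rec} this has probability at most $6\eta/p$ for each pair $(i,u)$. There are at most $r(2+\log_2T)$ pairs, which proves \eqref{eq:over}.

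\textbf{2. Underestimation.}
Put $w:=p\delta^2/(32r)<1$. We may assume that $w\ge1/T$, since otherwise the bound \eqref{eq:under} exceeds $1$. Let
\[
H:=\sum_{i=1}^r\frac1T\sum_{t=0}^{T-b}\|\nu(Y^i_{t+1..t+b})-\rho_i\|^2,\qquad\text{so that }\E H\le rv .
\]
Let $k<r$, and consider centers $C$ and omitted blocks that attain $W^-(k)$. Some $i$ has $\dist(\rho_i,C)\ge\delta/2$. On $G$, at least $pT-b-2K(T)b\ge pT/2$ pure blocks of source $i$ are not omitted. The frequency vector $\nu$ of each of them satisfies $\delta^2/4\le2\|\nu-\rho_i\|^2+2\dist(\nu,C)^2$. Summing over these blocks gives
\[
W^-(k)\ge p\delta^2/16-H=2rw-H .
\]
So on $G$, the event $\tilde r_n<r$ implies that $H\ge rw$ or $\hat u>w$. The first alternative has probability at most $v/w$.

For the second, let $u$ be the largest grid value not exceeding $w$; then $u>w/2$. If $\hat u>w$, more than $2\eta n$ of the $T$-blocks of $X_{1..n}$ have $h>u$. On $G$ at most $\eta n$ of them are mixed. Hence more than $\eta n$ of the $T$-blocks of $Y^1_{1..n},\dots,Y^r_{1..n}$ have $h>u$. Taking $\rho_i$ as the center shows that $\E h(Y^i_{1..T})\le v$, so the expected number of such blocks is at most $rnv/u$. By Markov's inequality, $\P(G,\ \hat u>w)\le2rv/(w\eta)$. The two probabilities add up to at most $3rv/(w\eta)$, which is \eqref{eq:under}. \qed

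\section{Discussion}\label{sec:disc}
We have shown that the number of recurring stationary ergodic sources can be learned from the data, and have determined how rare the sources may be. Where other methods use a rate of convergence, we use two facts that hold for every stationary process: its variance is summable across time scales, and what it does at the start it is likely to do again.

The results concern sequences in which the sources keep returning. They do not apply to a fixed number of changes at positions proportional to $n$, which is the setting of \citet{KR13}. They are theoretical, and we have not evaluated the algorithms experimentally.

Two questions remain open. The exact converse in Theorem~\ref{thm:lower}(a) uses a schedule that depends on the sources. For non-random schedules we know that $\sum_j\pi(n_j)=\infty$ is sufficient and that $\sum_j\sqrt{\pi(n_j)}=\infty$ is necessary, but we have not located the boundary. Also, we do not claim that the exponents obtained from Theorem~\ref{thm:fast} are optimal, and we do not know whether a similar theorem holds for parallel sources, where the schedule can hide the parts of a source that are needed for calibration.

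\end{document}
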